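# Implicit Exploratory Bonus for Minimax-Optimal Exploration in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative RLHF draws fresh response pairs from the current policy, fits a reward model, and takes a divergence-regularized step. This loop is usually considered passive, and exploratory bonuses have been designed to repair it. We show that the divergence itself can supply the bonus. When the reward fit is randomized and the reference is updated in every round, an $\alpha$-divergence step with $0\le\alpha<1$ converts the variance of the fit into an **implicit exploratory bonus**. For $d$-dimensional linear rewards of bounded range, the loop comes within $\varepsilon$ of any target policy, with probability $1-\delta$, after $O(d(D+\log(1/\delta))/\varepsilon^2)$ comparisons. Here $D$ is the KL divergence of the target from the initial model. The rate $dD/\varepsilon^2$ is minimax optimal up to a constant for $1\lesssim D\lesssim d$. It requires no explicit bonus, confidence set, replay buffer or off-policy sample. The threshold is sharp. With KL steps the same loop needs $\Omega(\min\{\delta^{-2},e^D\})$ comparisons, and with $\alpha>1$ it needs $e^{\Omega(D)}$, however its hyperparameters are set.

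## 1 Introduction

Online RLHF should be able to find good responses that the initial model almost never produces. Passive sampling can need a number of comparisons inversely proportional to the initial probability of such a response (Xie et al., 2025). The usual remedy is to add an exploratory bonus to the training loss (Xie et al., 2025; Cen et al., 2025; Zhang et al., 2025).

Li, Oh and Li (2026) asked how such bonuses interact with the divergence that regularizes the policy. They argued that KL and $\alpha$-divergence regularization make existing bonuses conservative, and proposed the General Exploratory Bonus to offset this effect. Their guarantee is a sign condition on a mixed derivative, which does not bound the number of comparisons. Their algorithm also uses fresh data in each round and may replace the reference by the latest checkpoint. The known sample complexity bounds for bonuses of this kind require refitting on the whole history. This leaves a basic question: *for which divergences can the reference-updating loop explore, and how efficiently?*

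We answer it for the whole family $\alpha\ge0$. A reward model fitted from a random starting point is accurate on frequently sampled responses and noisy on the others. A KL step is linear in log-probabilities, so this noise averages out. A step with $\alpha<1$ is convex in log-probabilities, so an overestimate helps a response more than an equal underestimate hurts it. Uncertain responses therefore rise until they are sampled. For $\alpha>1$ the effect is reversed. Our contributions are as follows.

1. We prove that the loop fails to explore efficiently under KL and under every $\alpha>1$ (Theorems 3.3 and 3.4).
2. For $\alpha<1$, we identify the implicit bonus through an inequality valid for arbitrary reward models (Theorem 4.1). It extends to smooth $f$-divergences through a single local index.
3. We prove that the loop is then minimax optimal for linear rewards, with no logarithmic loss, and tolerates misspecification (Theorems 4.4 and 4.5).

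For comparison, bonus-based exploration has sample complexity $\tilde O(d^2/\varepsilon^2)$ for the KL-regularized objective (Xie et al., 2025; Foster et al., 2025). The fresh-batch method of Liu et al. (2023) has $\tilde O(d^2/\varepsilon^3)$ and uses an explicit bonus. To our knowledge, ours is the first minimax-optimal guarantee for an RLHF method that learns only from fresh on-policy pairs.

## 2 Preliminaries

**Online RLHF.** Prompts $x\sim\rho$ and responses $y$ range over finite sets, whose sizes do not enter our bounds. The initial policy $\pi_{\rm ref}$ has full support. The value of a policy is $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}\,r^*(x,y)$. Divergences between policies are averaged over $\rho$. For a triple $(x,y,y')$ and a known feature map $\phi$, write
$$\Delta^*=r^*(x,y)-r^*(x,y'),\qquad z=\phi(x,y)-\phi(x,y')\in\mathbb R^d .$$
We assume that there are $R\ge1$, $\varepsilon_0\ge 0$ and $\theta^*$ with $\|\theta^*\|\le B$ such that every triple satisfies
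$$|\Delta^*|\le R,\qquad |\langle\theta^*,z\rangle|\le R,\qquad |\Delta^*-\langle\theta^*,z\rangle|\le\varepsilon_0. \tag{1}$$
Linear rewards are the case $\varepsilon_0=0$. We make no coverage assumption.

**Scores from comparisons.** Annotators independently prefer $y$ to $y'$ with the Bradley–Terry probability $1/(1+e^{-\Delta^*})$. We compare a pair until both outcomes have occurred. Let $K_+$ count the wins of $y$ before its first loss, and let $K_-$ count its losses before its first win. The *score* is $o=H_{K_+}-H_{K_-}$, where $H_k=\sum_{j=1}^k1/j$. This is inverse binomial sampling (DeGroot, 1959).

**Lemma 2.1.** *The score has mean $\Delta^*$ and variance at most $7$. It uses at most $2+e^R$ comparisons in expectation.*

The proof is in Appendix B.1. Any score with this mean and variance bound can be used instead, such as a difference of noisy scalar rewards.

**Divergences.** Let $D_f(\pi\|\pi')=\mathbb E_{\pi'}f(\pi/\pi')$. We call $f$ *smooth* if it is convex, is $C^3$ near $1$, and is normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. Its *link* $G$ is the local inverse of $f'$, and its *index* is
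$$\alpha_f=2+f'''(1).$$
The $\alpha$-divergence has $f''(w)=w^{\alpha-2}$ and index $\alpha$. Its link is $e^s$ for $\alpha=1$ (KL), and $(1+(\alpha-1)s)^{1/(\alpha-1)}$ otherwise. For $\alpha>1$ we extend the link by zero for $s\le-1/(\alpha-1)$.

## 3 Randomized Iterative RLHF and How It Can Fail

We first specify the loop and an optimism condition on its divergence (Section 3.1). We then show that the loop fails under KL (Section 3.2), and fails more severely for $\alpha>1$ (Section 3.3).

### 3.1 Randomized Iterative RLHF

**Algorithm 1.** Fix $f$, parameters $\beta,\eta,\lambda>0$, and integers $n,T\ge1$. Set $\pi_1=\pi_{\rm ref}$. For $t=1,\dots,T$:

(i) Draw $n$ independent triples with $x\sim\rho$ and $y,y'\sim\pi_t(\cdot|x)$ independently. Record their feature differences $z_i$ and scores $o_i$.

(ii) Draw fresh independent $\theta_0\sim\mathcal N(0,I/\lambda)$ and $g_1,\dots,g_n\sim\mathcal N(0,1)$. Set $r_t=\langle\theta_t,\phi\rangle$, where
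$$\theta_t=\arg\min_\theta\ \sum_{i=1}^n\big(\langle\theta,z_i\rangle-\eta o_i-g_i\big)^2+\lambda\|\theta-\theta_0\|^2. \tag{2}$$

(iii) Define $P_t(x,y,y')=\tanh\big(r_t(x,y)-r_t(x,y')\big)$ and $u_t(x,y)=\mathbb E_{y'\sim\pi_t}P_t(x,y,y')$. For each prompt, set
$$\pi_{t+1}=\arg\max_\pi\ \mathbb E_{y\sim\pi}\,u_t(x,y)-\beta D_f(\pi\|\pi_t). \tag{3}$$

The output $\bar\pi$ is the uniform mixture of $\pi_1,\dots,\pi_T$. The total number of pairs is $N=nT$.

Step (ii) is ordinary randomized least squares. In step (iii), $(1+u_t)/2$ is the win rate against the current checkpoint under the reward $2r_t$. Each round depends on the past only through $\pi_t$.

**Definition 3.1 (Optimism condition for a divergence).** Let $\beta\ge4$ and $0<\gamma\le1/(4\beta)$. The pair $(f,\beta)$ is *$\gamma$-optimistic* if $G$ is defined and differentiable for $|s|\le2/\beta$, and there satisfies
$$e^{s+\beta\gamma s^2}\le G(s)\le1+s+\tfrac\beta2s^2,\qquad \tfrac14\le G'(s)\le4. \tag{4}$$

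**Lemma 3.2.** *For $0\le\alpha<1$ and $\beta\ge4$, the $\alpha$-divergence is $\gamma$-optimistic with $\gamma=(1-\alpha)/(4\beta)$. Every smooth $f$ with $\alpha_f<1$ is $\gamma$-optimistic for all sufficiently large $\beta$, with $\gamma=\min\{1,1-\alpha_f\}/(4\beta)$.*

The proof is in Appendix B.2. The lemma covers forward KL (index $0$), as well as the Hellinger and Jensen–Shannon divergences (both index $1/2$).

> **Implication.** The first inequality in (4) is the essential one. The change in log-probability exceeds the estimated advantage by a multiple of its square. Zero-mean noise therefore produces an upward drift.

### 3.2 Failure Under KL Steps

One instance suffices for all our failure results. It has a single prompt and responses $\{0,1\}$, with $\phi(y)=r^*(y)=y$ and $\pi_{\rm ref}(1)=p=e^{-D}\le1/16$. Thus $d=R=B=1$, and the optimal policy has KL divergence $D$ from $\pi_{\rm ref}$.

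A run is *trapped* if it never samples response $1$ and every checkpoint has $\pi_t(1)\le1/2$. Every checkpoint of a trapped run is at least $1/2$ below the optimal value.

**Theorem 3.3 (Exploration failure under KL).** *Let $\alpha=1$. For all $\beta,\eta,\lambda,n,T$,*
$$\Pr(\text{trapped})\ \ge\ \max\Big\{\frac{1-2Np}{2\sqrt T},\ \ 1-e^{-\beta^2D^2/(8T)}-4N\sqrt p\Big\}.$$

By the first bound, failure probability at most $\delta$ requires $N\ge\min\{e^D/4,\ 1/(16\delta^2)\}$. By the second, for fixed $\beta$ even constant confidence requires $N=\Omega(D^2)$.

### 3.3 Generalization to $\alpha>1$

**Theorem 3.4 (Exploration failure beyond KL).** *Let $\alpha>1$ and $q=\alpha-1$. For all $\beta,\eta,\lambda,n,T$,*
$$\Pr(\text{trapped})\ge\tfrac12-(2\sqrt p)^q-2N\sqrt p .$$
*If $\beta\ge q$, the constant $\frac12$ can be replaced by $1$. This stronger bound also holds for every smooth $f$ with $\alpha_f>1$ and $q=(\alpha_f-1)/2$, provided $\beta$ and $D$ exceed constants depending only on $f$.*

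Both theorems are proved in Appendix B.3.

> **Intuitive understanding.** Until response $1$ is sampled, its estimated reward is symmetric noise. Since $\log G(s)=s+\frac{1-\alpha_f}2s^2+o(s^2)$, its log-probability follows a random walk whose drift has the sign of $1-\alpha_f$. Climbing a distance $D$ takes about $D$ steps under positive drift. It takes about $D^2$ steps, with a heavy tail, under zero drift. It is exponentially unlikely under negative drift.

## 4 Implicit Exploratory Bonus with Optimal Sample Complexity

An upward drift does not by itself give learning. Every round discards its data, so responses that were explored and rejected become uncertain again. We now show that for optimistic divergences this repeated exploration costs no more, up to a constant, than any method must pay. Throughout this section $(f,\beta)$ is $\gamma$-optimistic, and $C$ denotes a universal constant.

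**Formulation of the implicit bonus.** Write $\mathbb E_{\pi,\pi'}$ for the expectation over $x\sim\rho$ and independent $y\sim\pi(\cdot|x)$, $y'\sim\pi'(\cdot|x)$. Let $W_t=\mathbb E_{\pi_t,\pi_t}P_t^2$.

**Theorem 4.1 (Implicit exploratory bonus).** *Run step (iii) with arbitrary reward models $r_1,\dots,r_T$. Then every policy $\pi$ satisfies*
$$\sum_{t=1}^T\mathbb E_{\pi,\pi_t}\big[P_t+\gamma P_t^2\big]\ \le\ \beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+2\sum_{t=1}^TW_t. \tag{5}$$

*Proof.* Fix a round and a prompt and omit them from the notation. Unmarked expectations are under $\pi_t$, and $W=\mathbb EP^2$. Antisymmetry of $P$ gives $\mathbb Eu=0$. Also $|u|\le1$ and $\mathbb Eu^2\le W$.

By the intermediate value theorem, some $\mu\in[-1,1]$ satisfies $\mathbb E\,G(s)=1$, where $s(y)=(u(y)-\mu)/\beta$. The point $G(s)$ is the unique maximizer of $sw-f(w)$ over $w$. Hence the solution of (3) is
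$$w(y):=\pi_{t+1}(y)/\pi_t(y)=G(s(y)). \tag{6}$$

By Jensen's inequality and (4), $0\ge\mathbb E\log G(s)\ge-\mu/\beta$, so $\mu\ge0$. The upper bound on $G$ gives $2\mu\le\mathbb Eu^2+\mu^2\le W+\mu$, so $\mu\le W$. Since $(u-\mu)^2\ge u^2-2\mu$,
$$\beta\log w\ \ge\ u-\mu+\gamma(u-\mu)^2\ \ge\ u+\gamma u^2-(1+2\gamma)W .$$

The identity $\tanh a-\tanh b=\tanh(a-b)(1-\tanh a\tanh b)$ gives $|P(y,y')-P(y,y'')|\le2|P(y'',y')|$. Thus $\mathrm{Var}_{y'}P(y,y')\le2W$, which means $\mathbb E_{y'}P(y,y')^2\le u(y)^2+2W$. Therefore
$$\mathbb E_{y'}\big[P(y,y')+\gamma P(y,y')^2\big]\le\beta\log w(y)+(1+4\gamma)W .$$
Average over $x$ and $y\sim\pi$, sum over $t$, and use $4\gamma\le1$. The logarithms telescope to $\mathrm{KL}(\pi\|\pi_{\rm ref})-\mathrm{KL}(\pi\|\pi_{T+1})$. $\square$

The term $\gamma P_t^2$ is the bonus. It is credited to the target $\pi$, even on responses that are never sampled. Its cost $W_t$ is paid only under the current policy.

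**From the bonus to a value guarantee.** Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Define the on-policy error
$$\mathcal E_t=\mathbb E_{\pi_t,\pi_t}\big(P_t-\tanh(\eta\Delta^*)\big)^2 .$$
The next theorem allows any class of reward models and any way of fitting them.

**Theorem 4.2.** *Fix a policy $\pi$ and suppose $\eta R\le1/2$. Suppose that, for some $\zeta\ge0$ and every $t$,*
$$\mathbb E_t\,\mathbb E_{\pi,\pi_t}\big[P_t+\tfrac\gamma2P_t^2\big]\ge\eta\big(J(\pi)-J(\pi_t)\big)-\zeta,\qquad \mathbb E_t\,\mathcal E_t\le\zeta. \tag{7}$$
*Then, with probability at least $1-\delta$,*
$$\eta\sum_{t=1}^T\big(J(\pi)-J(\pi_t)\big)\le\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+C\Big(T\zeta+\frac{\log(2/\delta)}\gamma\Big).$$

The proof is in Appendix C.1. It charges the part of $W_t$ caused by true reward differences to the improvement of the policy. This allows a constant step size, on which the optimal rate depends.

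**Randomized least squares achieves optimism.** The first condition in (7) says that the bonus compensates for underestimation. The next lemma shows that it does so at every level of uncertainty $v$.

**Lemma 4.3.** *Let $\gamma'\in(0,1]$, $\kappa=\gamma'/300$ and $v,\tau\ge0$. Let $X=m+b+\nu+\sqrt v\,Z$, where $m,b$ are constants and $Z\sim\mathcal N(0,1)$ is independent of $\nu$. Suppose*
$$|m|\le\kappa,\qquad|b|\le\tau\sqrt v,\qquad\mathbb E\nu=0,\qquad\mathbb E\nu^2\le\kappa v .$$
*Then*
$$\mathbb E(\tanh X-\tanh m)^2\le4\min\{v,1\}+\tau^2,\qquad \mathbb E\big[\tanh X+\gamma'\tanh^2X\big]\ge m-\frac{5\tau^2}{\gamma'} .$$

The proof is in Appendix C.2. Optimism is needed only in expectation, so no union bound over responses or parameters arises. This gives our main result.

**Theorem 4.4 (Optimal exploration).** *Assume (1), and run Algorithm 1 with $\eta=\gamma/(600R)$ and $0<\lambda\le1/(nB^2)$. Fix any policy $\pi$ and let $D=\mathrm{KL}(\pi\|\pi_{\rm ref})$. With probability at least $1-\delta$,*
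$$J(\pi)-J(\bar\pi)\ \le\ \frac{CR}{\gamma^2}\left(\frac{D+\log(2/\delta)}T+\frac dn+\frac{n\varepsilon_0^2}{R^2}\right). \tag{8}$$
*For $0\le\alpha<1$ one may take $\beta=4$ and $\gamma=(1-\alpha)/16$.*

The proof is in Appendix C.3. Fix the divergence, and let $\sqrt d\,\varepsilon_0\le\varepsilon\le R$. Take $n=\lceil Rd/\varepsilon\rceil$ and $T=\lceil R(D+\log(2/\delta))/\varepsilon\rceil$. Then the error is $O(\varepsilon)$ after
$$N=O\!\left(\frac{R^2d\,\big(D+\log(2/\delta)\big)}{\varepsilon^2}\right)$$
pairs, which take at most $(2+e^R)N$ comparisons in expectation.

Since $\bar\pi$ averages the sampling policies, (8) also bounds cumulative regret. For $\varepsilon_0=0$ and $N\ge d(D+\log(2/\delta))$, balancing $n$ and $T$ gives regret $O\big(R\sqrt{dN(D+\log(2/\delta))}\big)$.

**The rate cannot be improved.** The following lower bound allows replay, bonuses and arbitrary off-policy queries.

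**Theorem 4.5.** *Let $k$ divide $d$, and let $0<\varepsilon\le1/4$. There is a family of $d$-dimensional linear instances with $R=1$, whose optimal policies have $D=k\log2$, with the following property. Any learner that uses at most $dk/(16\varepsilon^2)$ comparisons in expectation on every instance has expected suboptimality at least $\varepsilon$ on one of them.*

The proof, in Appendix C.4, is a standard application of Assouad's method. Integrating (8) over $\delta$ gives the matching upper bound $O(dD/\varepsilon^2)$ in expectation.

| Divergence in step (iii) | Index | Comparisons for Algorithm 1 ($R=1$) |
|---|---|---|
| Forward KL, Hellinger, Jensen–Shannon | $<1$ | $O\big(d(D+\log(2/\delta))/\varepsilon^2\big)$ |
| Reverse KL | $1$ | $\Omega(\min\{\delta^{-2},e^D\})$, already for $d=1$ |
| Pearson $\chi^2$, or any $\alpha>1$ | $>1$ | $\Omega(e^{D/2})$, already for $d=1$ and $\delta=1/4$ |

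> **Takeaways.** (1) Among $\alpha$-divergences with $\alpha\ge0$, Algorithm 1 has sample complexity polynomial in $d$, $D$, $1/\varepsilon$ and $\log(1/\delta)$ if and only if $\alpha<1$. (2) In that case it is also minimax optimal. (3) The initial model enters only through a KL divergence, so a response of probability $e^{-D}$ costs a factor $D$.

## 5 Conclusion

When the reference is updated and the reward fit is randomized, the divergence decides whether iterative RLHF explores. Divergences of index below one create their own bonus and attain the minimax rate. KL lies exactly on the boundary.

The results are statistical. They assume independent prompts and exact policy steps, and they measure reward rather than an objective regularized toward a fixed reference. The scores require repeated comparisons of each pair, and the constants are not optimized. Theorems 4.1 and 4.2 apply to arbitrary reward models, but we verify condition (7) only for approximately linear rewards.

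## A Related Works

**Exploration in RLHF.** Li, Oh and Li (2026) study bonuses for the $f$-divergence objectives of Wang et al. (2024). Their negative results concern an explicit value bonus, so they do not conflict with ours. Li and Yan (2025) update the calibration policy inside such a bonus. Zhao et al. (2025) and Wu et al. (2026) obtain logarithmic regret for objectives regularized toward a fixed reference, using all past data. Kim et al. (2026) analyze on-policy DPO with fresh batches whose size exceeds a coverage threshold. They remove the threshold with an optimal design.

**Randomized exploration and linear bandits.** The fit (2) is the randomized-prior regression of Osband et al. (2018). Acting greedily on an inflated random fit to all past data is linear Thompson sampling. Its general regret bound with $K$ actions is $\tilde O(d\sqrt{N\min\{d,\log K\}})$ (Agrawal and Goyal, 2013). Abeille et al. (2025) improve this for smooth, strongly convex action sets. The rate $\sqrt{dN\log K}$ is known through explicit designs for fixed action sets (Bubeck et al., 2012). Up to logarithms, it is also known through elimination for changing action sets (Li, Wang and Zhou, 2019). These works use scalar rewards and do not assume independent prompts.

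**Proximal updates and second-order terms.** Belousov and Peters (2017) studied policy improvement with $\alpha$-divergence steps. Win-rate objectives appear in Azar et al. (2024) and Swamy et al. (2024). Inequality (5) resembles the bound for Prod (Cesa-Bianchi et al., 2007), whose update is a $\chi^2$ step and whose quadratic term has the opposite sign. Neu (2015) and Zimmert and Lattimore (2022) obtain high-probability bandit bounds by biasing the estimates. Here the divergence produces the bias. Using policy improvement to permit constant steps follows the natural policy gradient analysis of Agarwal et al. (2021).

## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.1

Let $p_+$ and $p_-$ be the probabilities of a win and a loss. Let $\Gamma$ be a sum of $K_++1$ independent unit exponentials. Then $\Gamma$ is exponential with rate $p_-$. So $\log\Gamma$ has mean $-\log p_--\gamma_{\rm E}$ and variance $\pi^2/6$, where $\gamma_{\rm E}$ is Euler's constant.

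Also $\mathbb E[\log\Gamma\mid K_+]=H_{K_+}-\gamma_{\rm E}$. Hence $H_{K_+}$ has mean $-\log p_-$ and variance at most $\pi^2/6$. The same argument applies to $K_-$. Thus $\mathbb Eo=\log(p_+/p_-)=\Delta^*$ and $\mathrm{Var}(o)\le4\pi^2/6<7$.

The number of comparisons is $1+K_++K_-$, whose mean is $1+p_+/p_-+p_-/p_+\le2+e^R$. $\square$

### B.2 Proof of Lemma 3.2

Let $a=1-\alpha\in(0,1]$ and $|s|\le1/2$, so that $G(s)=(1-as)^{-1/a}$. On $(-1,1)$, the function $-\log(1-x)-x-x^2/4$ has derivative $x(1+x)/(2(1-x))$, so its minimum is $0$. This gives $\log G(s)\ge s+as^2/4$.

Bernoulli's inequality gives $G(s)\le1/(1-s)\le1+s+2s^2$. Finally, $G'(s)=G(s)/(1-as)$ lies in $[\frac23e^{-1/2},4]$. These bounds imply (4).

For smooth $f$, the link is $C^2$ near $0$, with $G(0)=G'(0)=1$ and $G''(0)=2-\alpha_f$. Hence $\log G(s)=s+(1-\alpha_f)s^2/2+o(s^2)$, and (4) holds once $\beta$ is large. $\square$

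### B.3 Proofs of Theorems 3.3 and 3.4

Let $\xi_t=\tanh\theta_0$, with $\theta_0$ the draw of round $t$. These variables are i.i.d., symmetric, continuous and bounded by $1$. If batch $t$ does not contain response $1$, all its $z_i$ vanish. Then $\theta_t=\theta_0$ and $u_t(1)-u_t(0)=\xi_t$.

Let $p_t$ be the probability of response $1$ obtained by using these differences in every round. The actual run follows $p_t$ until it first samples response $1$. Condition on the $\xi_t$ and take a union bound over the $2N$ sampled responses. For $h\le1/2$ this gives
$$\Pr(\text{trapped})\ge(1-2Nh)\Pr\Big(\max_{t\le T+1}p_t\le h\Big). \tag{9}$$

**Proof of Theorem 3.3.** The log-odds of $p_{t+1}$ equal those of $p$ plus $(\xi_1+\dots+\xi_t)/\beta$.

Sparre Andersen's theorem (Feller, 1971, Chapter XII) applies to i.i.d. symmetric continuous increments. It states that the first $T$ partial sums are all nonpositive with probability $\binom{2T}T4^{-T}$, which is at least $1/(2\sqrt T)$. Taking $h=p$ in (9) gives the first bound.

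By Hoeffding's maximal inequality, all these partial sums stay below $\beta D/2$ with probability at least $1-e^{-\beta^2D^2/(8T)}$. On that event $p_t\le e^{D/2}p/(1-p)\le2\sqrt p$. Taking $h=2\sqrt p$ gives the second bound. $\square$

**Proof of Theorem 3.4.** Set $h=\sqrt p$. We may assume $Th\le1/2$, since otherwise the claims are vacuous.

Suppose $0<p_t\le h$. The optimality conditions for (3) give ratios $w(y)=G(s(y))$ with $s(1)=s(0)+\xi_t/\beta$. Since $w(0)\le1/(1-h)$, we have $s(0)\le s_h:=f'(1/(1-h))$. For the $\alpha$-divergence, it follows that
$$w(1)^q\le G(s_h+\xi_t/\beta)^q\le(1-h)^{-q}(1+c\xi_t)_+, \tag{10}$$
with $c=q(1-h)^q/\beta$. In particular, $c\le1$ if $\beta\ge q$. A response of probability zero keeps probability zero.

For general $f$ and $q=(\alpha_f-1)/2$, we have $(G^q)''(0)=q(q+1-\alpha_f)<0$. So $G^q$ is concave near $0$. For large $\beta$ and $D$, its tangent at $s_h$ gives (10) with a constant $c\in[0,1]$.

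Define $Y_1=p^q$ and $Y_{t+1}=Y_t(1+c\xi_t)_+$, and let $y_*=(h/2)^q$. If $p_t$ first exceeds $h$ at some $t\le T+1$, then (10) gives $Y_t\ge((1-h)^Th)^q\ge y_*$.

If $c\le1$, then $Y_t$ is a nonnegative martingale. It reaches $y_*$ with probability at most $Y_1/y_*=(2\sqrt p)^q$.

For arbitrary $c$, let $\Phi(y)=\frac12\mathbf 1\{y>0\}+\frac12\min\{1,y/y_*\}$. We claim that $\Phi(Y_t)$ is a supermartingale. Zero is absorbing, so suppose $Y_t>0$ and condition on $|\xi_t|$.

- If $c|\xi_t|<1$, use the symmetry of $\xi_t$ and the concavity of $\Phi$ on $(0,\infty)$.
- If $c|\xi_t|\ge1$, then $Y_{t+1}=0$ with probability $1/2$. The conditional mean is therefore at most $1/2\le\Phi(Y_t)$.

Thus $Y_t$ reaches $y_*$ with probability at most $\Phi(Y_1)\le\frac12+(2\sqrt p)^q$. In both cases (9) completes the proof. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

**The cost of the bonus.** We first show that every run satisfies
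$$\sum_tW_t\le16\beta+130\sum_t\mathcal E_t. \tag{11}$$
Fix a round and a prompt. Let $m(y,y')=\eta\Delta^*$, let $u^*(y)=\mathbb E_{y'\sim\pi_t}\tanh m(y,y')$, and let $\tilde u=u-u^*$. Since $\tanh'\ge3/4$ on $[-1/2,1/2]$, we have $(u^*(y)-u^*(y'))\,m\ge\frac34m^2$. Young's inequality then gives
$$(u(y)-u(y'))\,m\ge\tfrac12m^2-(\tilde u(y)-\tilde u(y'))^2 .$$
By (6), the mean value theorem and the bounds on $G'$,
$$\beta\,(w(y)-w(y'))\,m\ge\tfrac18m^2-4(\tilde u(y)-\tilde u(y'))^2 .$$

Apply $\mathbb E_{\pi_t,\pi_t}$. The left side becomes $2\beta\eta(J(\pi_{t+1})-J(\pi_t))$. By Jensen's inequality, the last square has mean at most $2\mathcal E_t$. With $Q_t=\mathbb E_{\pi_t,\pi_t}m^2$, we obtain
$$Q_t\le16\beta\eta\big(J(\pi_{t+1})-J(\pi_t)\big)+64\mathcal E_t .$$
The values telescope, and $\eta R\le1/2$, so $\sum_tQ_t\le8\beta+64\sum_t\mathcal E_t$. Since $W_t\le2Q_t+2\mathcal E_t$, inequality (11) follows.

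**Concentration.** Let $A_t=\mathbb E_{\pi,\pi_t}P_t$, $S_t=\mathbb E_{\pi,\pi_t}P_t^2$ and $F_t=A_t+\gamma S_t$. Then $A_t^2\le S_t\le1$, so $F_t^2\le4S_t$. Using $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E_t\,e^{-\gamma F_t/8}\le\exp\Big(-\frac\gamma8\,\mathbb E_t\big[A_t+\tfrac\gamma2S_t\big]\Big).$$
Apply Markov's inequality to the associated exponential supermartingale. With probability at least $1-\delta/2$,
$$\sum_t\mathbb E_t\big[A_t+\tfrac\gamma2S_t\big]\le\sum_tF_t+\frac8\gamma\log\frac2\delta. \tag{12}$$
Similarly, $\mathcal E_t\in[0,4]$ and $e^x\le1+2x$ on $[0,1]$. So with probability at least $1-\delta/2$,
$$\sum_t\mathcal E_t\le2T\zeta+4\log(2/\delta). \tag{13}$$

Bound the left side of (12) from below by (7). Bound $\sum_tF_t$ from above by (5), (11) and (13). Since $\beta\le1/(4\gamma)$, the additive term $32\beta$ is at most $C\log(2/\delta)/\gamma$. $\square$

### C.2 Proof of Lemma 4.3

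Write $\bar v=\min\{v,1\}$. The function $\tanh$ is $1$-Lipschitz and bounded by $1$, so
$$\mathbb E(\tanh X-\tanh m)^2\le\min\{4,(2+\tau^2)v\}\le4\bar v+\tau^2 .$$
This is the first claim.

**The mean.** Let $h(x)=\mathbb E\tanh(x+\sqrt vZ)$. This function is odd, with $0\le h'\le1$ and $|h''|\le1$. Gaussian integration by parts gives
$$\sqrt v\,h'(x)=\mathbb E[Z\tanh(x+\sqrt vZ)],\qquad v\,h''(x)=\mathbb E[(Z^2-1)\tanh(x+\sqrt vZ)] .$$
Hence $\sqrt v\,h'\le\sqrt{\bar v}$ and $v|h''|\le2\bar v$. By Taylor's theorem and $\mathbb E\nu=0$,
$$\mathbb E\tanh X=\mathbb E\,h(m+b+\nu)\ge h(m)-\tau\sqrt{\bar v}-\kappa\bar v .$$
For $|x|\le|m|$ we have $1-h'(x)=\mathbb E\tanh^2(x+\sqrt vZ)\le m^2+\bar v$. Thus $|h(m)-m|\le\kappa(m^2+\bar v)$, and
$$\mathbb E\tanh X\ge m-\kappa(m^2+2\bar v)-\tau\sqrt{\bar v}. \tag{14}$$

**The bonus.** Let $S=\mathbb E\tanh^2X$. For $v>0$, the density of $X$ is at most $1/\sqrt{2\pi v}$, so $\Pr(|X|\ge\sqrt v/2)\ge0.6$. By concavity, $\tanh(\sqrt v/2)\ge0.46\sqrt{\bar v}$. Therefore $\bar v\le8S$, which also holds when $v=0$.

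By the first claim,
$$m^2\le2\tanh^2m\le4S+16\bar v+4\tau^2\le132S+4\tau^2 .$$
The two error terms in (14) consequently satisfy
$$\kappa(m^2+2\bar v)\le148\kappa S+4\kappa\tau^2\le\frac{\gamma'}2S+\frac{\tau^2}{\gamma'},\qquad \tau\sqrt{\bar v}\le\tau\sqrt{8S}\le\frac{\gamma'}2S+\frac{4\tau^2}{\gamma'} .$$
Substituting into (14) proves the second claim. $\square$

### C.3 Proof of Theorem 4.4

Fix a round and condition on the past and on its $n$ triples. Let $V=\lambda I+\sum_iz_iz_i^\top$. Write $o_i=\langle\theta^*,z_i\rangle+e_i+\nu_i$. Here $|e_i|\le\varepsilon_0$, and the $\nu_i$ are independent and centered, with variance at most $7$.

Fix any test triple, with feature difference $z$. Put $\psi=V^{-1}z$ and
$$v=z^\top V^{-1}z=\sum_i\langle\psi,z_i\rangle^2+\lambda\|\psi\|^2 .$$
Solving (2) gives
$$\langle\theta_t,z\rangle=\underbrace{\eta\langle\theta^*,z\rangle}_m+\underbrace{\eta\Big(\sum_i\langle\psi,z_i\rangle e_i-\lambda\langle\psi,\theta^*\rangle\Big)}_b+\underbrace{\eta\sum_i\langle\psi,z_i\rangle\nu_i}_\nu+\Big(\sum_i\langle\psi,z_i\rangle g_i+\lambda\langle\psi,\theta_0\rangle\Big).$$
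The last term is $\mathcal N(0,v)$ and is independent of $\nu$.

Take $\gamma'=\gamma/2$, so that $\kappa=\eta R$. Then $|m|\le\kappa$ and $\mathbb E\nu^2\le7\eta^2v\le\kappa v$. By Cauchy–Schwarz, $|b|\le\tau\sqrt v$ with $\tau^2=\eta^2(n\varepsilon_0^2+\lambda B^2)$. Also $|m-\eta\Delta^*|\le\eta\varepsilon_0\le\tau$. Lemma 4.3 therefore gives, at this triple,
$$\mathbb E\big[P_t+\tfrac\gamma2P_t^2\big]\ge\eta\Delta^*-\eta\varepsilon_0-\frac{10\tau^2}\gamma,\qquad \mathbb E\big(P_t-\tanh(\eta\Delta^*)\big)^2\le8\min\{v,1\}+4\tau^2. \tag{15}$$
Average the first inequality over the batch and under $\mathbb E_{\pi,\pi_t}$. Since $\mathbb E_{\pi,\pi_t}\Delta^*=J(\pi)-J(\pi_t)$, this gives the first condition in (7), with error $\eta\varepsilon_0+10\tau^2/\gamma$.

For the second condition, draw the test triple on-policy. It is then exchangeable with the batch. The Sherman–Morrison formula gives
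$$z^\top(V+zz^\top)^{-1}z=\frac v{1+v}\ge\frac12\min\{v,1\} .$$
The quadratic form $(V+zz^\top)^{-1}$, evaluated at $z_1,\dots,z_n,z$, has values summing to at most $d$. By exchangeability, $\mathbb E\min\{v,1\}\le2d/(n+1)$. So (15) gives $\mathbb E_t\mathcal E_t\le16d/n+4\tau^2$.

By our choices of $\eta$ and $\lambda$, both $\tau^2/\gamma$ and $\eta\varepsilon_0$ are at most $n\varepsilon_0^2/R^2+1/n$. Hence (7) holds with $\zeta=C(d/n+n\varepsilon_0^2/R^2)$. Apply Theorem 4.2, divide by $\eta T$, and use $\beta\le1/\gamma$. $\square$

### C.4 Proof of Theorem 4.5

Take $d/k$ equally likely prompts, responses $y\in\{0,1\}^k$, and uniform $\pi_{\rm ref}$. Let $\phi(x,y)$ contain $y$ in the block indexed by $x$ and zeros elsewhere. Let $\theta^*$ range over $\{-\omega,\omega\}^d$, where $\omega=4\varepsilon/k$.

Reward differences are at most $k\omega\le1$. The optimal policy is deterministic, so $D=k\log2$. The suboptimality of any policy equals $k\omega$ times its probability of choosing the wrong bit at a uniformly random position $(x,j)$.

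Let $M=dk/(16\varepsilon^2)$, and let $M_x$ count the comparisons on prompt $x$. Flipping coordinate $(x,j)$ of $\theta^*$ changes logits only on prompt $x$, and by at most $2\omega$. Bernoulli laws whose logits differ by at most $2\omega$ have KL divergence at most $\omega^2/2$. By the chain rule, the two transcript laws have KL divergence at most $\mathbb E_{\theta^*}[M_x]\,\omega^2/2$.

Averaged over $\theta^*$ and $(x,j)$, this is at most $Mk\omega^2/(2d)=1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

The wrong-bit probabilities under two neighboring parameters sum to at least one minus their total variation distance. So the average wrong-bit probability is at least $1/4$, and the average suboptimality is at least $k\omega/4=\varepsilon$. $\square$
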